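\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Non-Stochastic CDF Estimation\\ with Parallel and Delayed Threshold Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive adversary generates a sequence of elements of $[n]$, and an algorithm must estimate its empirical CDF to within $\eps$ by comparing each element with thresholds. Okoroafor, Gupta, Kleinberg and Goh proved that, for $n\ge1/\eps$, the sample complexity is $\Theta(\log(n)/\eps^3)$ with one query per sample and immediate answers. They asked what happens with $k$ simultaneous queries per sample, and what happens when answers are delayed.

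We determine the sample complexity up to a constant factor for every query budget $k$ and every delay $D$, provided that $n\ge(kD+1/\eps)^{1+\gamma}$ for a fixed $\gamma>0$. It is
\[
\Theta\left(\left(\frac{V}{\eps^2}+\frac{D}{\eps\ln(2+kD\eps)}\right)\log n\right),
\]
where $V=1/\eps$ for $k=1$ and $V=\frac1k\ln^2(2+\frac1{k\eps})$ for $k\ge2$. In particular, the single-query rate survives a delay of order $\eps^{-2}\log(1/\eps)$ and no longer, and two queries reduce the complexity to $\Theta(\log(n)\log^2(1/\eps)/\eps^2)$. The algorithm runs exponential weights on confidence bounds that are mixed over many resolutions. The squared logarithm is forced by an adversary that steers the algorithm's errors toward a common sign while keeping that sign hidden.
\end{abstract}

\section{Introduction}

A seller who posts a price learns only whether the buyer's value lies above or below it. Recovering the distribution of values from such comparisons is harder when the buyers change over time, possibly in response to past prices. \citet{meister} formalized this as the problem of estimating the empirical CDF of an adversarial sequence in $[n]=\{1,\dots,n\}$ from threshold queries. \citet{ogkg} showed that, for $n\ge1/\eps$, accuracy $\eps$ takes $\Theta(\log(n)/\eps^3)$ samples. Their theorem concerns a protocol with two features that an application need not share.
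\begin{enumerate}
\item Each sample is compared with a single threshold. A survey question with several answer brackets, by contrast, makes several comparisons at once.
\item Each answer is available before the next query is chosen, and their algorithm updates its state after every sample. In practice sales are reported late, and prices are revised only periodically.
\end{enumerate}
Both extensions are posed as open problems by \citet[Section 7]{ogkg}. We treat them together: \emph{how many samples are needed when the algorithm makes $k$ simultaneous queries per sample and can use each answer only $D$ rounds later?} Define
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{V}{\eps^2}+\frac{D}{\eps\ln(2+kD\eps)},
\qquad
V=\begin{cases}1/\eps&\text{if }k=1,\\[2pt]
\frac1k\ln^2\left(2+\frac1{k\eps}\right)&\text{if }k\ge2.\end{cases}
\end{equation}
We prove that the answer is $\Theta(\Gamma\log n)$ whenever $n\ge(kD+1/\eps)^{1+\gamma}$ for a fixed $\gamma>0$. Some condition on $n$ is unavoidable, since one sample suffices when $k\ge n$.

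\subsection{Relation to the single-query bound}

The case $D=1$ is the model of \citet{ogkg}. There our result reads as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c}
query budget & sample complexity\\ \hline
$k=1$ & $\Theta\big(\log(n)/\eps^3\big)$\\
$2\le k\le1/\eps$ & $\Theta\big(\log(n)\log^2(\tfrac{2}{k\eps})/(k\eps^2)\big)$\\
$k\ge1/\eps$ & $\Theta\big(\log(n)/(\eps\log(2k\eps))\big)$
\end{tabular}
\end{center}
The first row is their main theorem. They also gave a deterministic algorithm with $k=\lfloor1/\eps\rfloor$ that uses $O(\log(n)/\eps)$ samples. The table shows that this is optimal even among randomized algorithms.

The result strengthens their main theorem for $k=1$ as well. By \eqref{eq:Gamma}, the sample complexity stays at $O(\log(n)/\eps^3)$ if and only if $D=O(\eps^{-2}\log(1/\eps))$. At the largest such delay our algorithm changes its query distribution only $O\big(\frac{\log n}{\eps\log(1/\eps)}\big)$ times, compared with $\Theta(\log(n)/\eps^3)$ updates in the earlier algorithm.

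\subsection{Techniques}

We keep the central idea of \citet{ogkg}. Each threshold gets a weight exponential in the uncertainty accumulated there, and queries are placed at quantiles of these weights. Under delay, the weights can be updated only once per batch of $D$ rounds, so the task is to extract as much as possible from one non-adaptive batch.

Within a batch, a grid of mesh $\eps$ gives low variance but locates large jumps of the CDF too slowly. A finer grid has the opposite defect. The right resolution varies from place to place and depends on choices that the adversary makes during the batch. We therefore form a confidence bound at every dyadic resolution and average these bounds in the exponential domain. This produces the denominator $\ln(2+kD\eps)$. When $k\ge2$, we also query both ends of random dyadic intervals, which reduces the average variance from $1/\eps$ to $O(V)$.

The main difficulty in the lower bound is to make the factors $\log n$ and $\log^2(1/(k\eps))$ multiply. Our adversary works in phases. In each phase it perturbs the uniform distribution by random signs placed on a binary tree. It then moves into a subinterval where the perturbations add up in the direction of a secret sign $s$, and starts again. The subinterval is chosen so that, given what the algorithm has seen, it is exactly uniform for either value of $s$. The errors of all phases therefore reinforce one another, while the algorithm learns nothing about their direction.

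\subsection{Related work}

The problem extends noisy binary search \citep{karp} to adversarial data. \citet{meister} solved it with $O(n\log(n)/\eps^2)$ samples using non-adaptive queries, and \citet{ogkg} obtained the logarithmic dependence on $n$. For i.i.d.\ data, \citet{clm} obtain an $\eps^{-3}$ rate, up to logarithmic factors, for CDFs on a grid in any fixed dimension.

The closest work on multiple queries is by \citet{dls}, who study dynamic pricing with two prices. They estimate a fixed value distribution from interval probabilities arranged in a segment tree. In that stochastic setting, the observation that a second query is nearly as good as full feedback is theirs. Our results concern adversarial sequences and all budgets, and they identify the logarithmic factors.

Polylogarithmic overheads for prefix sums are familiar in differential privacy. \citet{cks} sample a random level of a dyadic tree for each user, as we do for each round. \citet{lch} show that a squared logarithm is necessary for locally private CDF estimation in integrated squared error. \citet{bdl} prove a lower bound for continual counting by accumulating residual uncertainty along a root-to-leaf path, and a single phase of our adversary is similar in spirit. Those lower bounds rest on privacy constraints and do not apply to threshold queries.

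Our algorithm uses three further known devices. The transform $x\mapsto\ln(1+\eta x)/\eta$ of an importance-weighted estimate is the logarithmic smoothing of \citet{sakhi}. Averaging exponential supermartingales is the method of mixtures \citep{robbins}. Handling delay by interleaving copies of an algorithm goes back to \citet{wo}.

\section{Threshold Query Model with Delay}

Throughout, $\eps\in(0,\frac12)$, and $n,k,D$ are positive integers. In round $t$ the adversary selects a non-decreasing function $v_t:[n]\to[0,1]$, knowing the queries of all earlier rounds. Simultaneously the algorithm selects at most $k$ points $q\in[n]$, whose answers are the values $v_t(q)$. A sample $x_t\in[n]$ corresponds to $v_t(i)=\one(x_t\le i)$. This is the $k$-TQM of \citet{ogkg}. We say that an algorithm has \emph{delay $D$} if its queries in round $t$ depend only on its private randomness and the answers from rounds up to $t-D$. Thus $D=1$ is no restriction.

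Let $F_\tau=\frac1\tau\sum_{t\le\tau}v_t$. After round $\tau$ the algorithm outputs an estimate $G_\tau$, which may use all answers so far. As in \citet{ogkg}, it has \emph{accuracy $\eps$ and sample complexity $T$} if
\[
\Pr\big(\|G_\tau-F_\tau\|_\infty\le\eps\big)\ge\tfrac34
\]
for every $\tau\ge T$ and every adversary. Let $T^*$ be the least such positive integer $T$ over all algorithms with query budget $k$ and delay $D$.

\begin{theorem}\label{thm:main}
Fix $\gamma>0$. If $n\ge(kD+1/\eps)^{1+\gamma}$, then $T^*=\Theta(\Gamma\log n)$, where $\Gamma$ is given by \eqref{eq:Gamma} and the implied constants depend only on $\gamma$.
\end{theorem}

This follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. The upper bound holds for arbitrary monotone $v_t$, and the lower bound uses only samples $x_t$. From now on all implied constants are absolute. A \emph{batch} is a set of rounds $\{(b-1)D+1,\dots,bD\}$.

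\section{Multiplicative Weights Algorithm for batches}

We first reduce the problem to an estimation task for one batch on the unit interval. Let $\mathcal M$ be the set of non-decreasing $f:[0,1]\to[0,1]$ with $f(0)=0$ and $f(1)=1$.

A \emph{batch estimator} interacts with functions $f_1,\dots,f_D\in\mathcal M$. In round $t$ it draws a fresh random seed from a fixed distribution, and reads $f_t$ at no more than $k$ points of $(0,1)$ determined by that seed. The function $f_t$ may depend on earlier seeds, but not on the current one. At the end the estimator outputs step functions $\ell,u:(0,1)\to\mathbb R$.

Write $S=\sum_{t=1}^Df_t$. We say that the estimator has \emph{rate} $\eta>0$ if, however the $f_t$ are chosen,
\begin{align}
\E\,e^{\eta(\ell(z)-S(z))}&\le1\quad\text{for almost every }z,\label{eq:valid}\\
\E\int_0^1e^{-\eta(\ell(z)-S(z))/9}\,dz&\le1+C_1\eps\eta D,\label{eq:tight}
\end{align}
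and both inequalities also hold with $S-u$ in place of $\ell-S$. Here $C_1$ is an absolute constant, taken large enough for the constructions of Section~\ref{sec:batch}. Condition \eqref{eq:valid} makes $\ell$ a lower confidence bound for $S$. Condition \eqref{eq:tight} says that this bound is tight on average over $z$.

\begin{algorithm2e}[H]
\caption{Multiplicative weights with a batch estimator of rate $\eta$}\label{alg:mw}
$w_i=1$ for $i\in[n]$\;
\For{batches $b=1,2,\dots$}{
 Cut $(0,1)$ into consecutive intervals $I_1,\dots,I_n$ with $|I_i|=w_i/\sum_jw_j$\;
 Run the batch estimator, querying threshold $i$ whenever it asks for a point of $I_i$\;
 Let $\ell_b(i),u_b(i)$ be the averages of its outputs $\ell,u$ over $I_i$\;
 $w_i\leftarrow w_i\exp\big(\eta(u_b(i)-\ell_b(i))/18\big)$ for $i\in[n]$\;
}
\end{algorithm2e}

\begin{lemma}\label{lem:mw}
Let $S_b(i)$ be the sum of $v_t(i)$ over batch $b$, and let $L=\ln(3n/\delta)$. With probability at least $1-\delta$, for all $r\ge1$ and $i\in[n]$,
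\[
\left|\sum_{b\le r}\left(\frac{\ell_b(i)+u_b(i)}2-S_b(i)\right)\right|\le\frac{10L}{\eta}+9C_1\eps Dr .
\]
\end{lemma}

\begin{proof}
Condition on the history before batch $b$. The estimator then faces the functions $f_t\in\mathcal M$ that equal $v_t(i)$ on $I_i$, so $S=S_b(i)$ on $I_i$. By Jensen's inequality and \eqref{eq:valid}, both $e^{\eta(\ell_b(i)-S_b(i))}$ and $e^{\eta(S_b(i)-u_b(i))}$ have conditional mean at most 1.

Let $W_b$ be the total weight after batch $b$. By Jensen's inequality and the AM--GM inequality,
\[
\frac{W_b}{W_{b-1}}=\sum_i|I_i|\,e^{\eta(u_b(i)-\ell_b(i))/18}
\le\int e^{\eta(u-\ell)/18}
\le\frac12\int e^{\eta(u-S)/9}+\frac12\int e^{\eta(S-\ell)/9}.
\]
By \eqref{eq:tight}, this ratio has conditional mean at most $e^{C_1\eps\eta D}$.

Ville's inequality states that a non-negative supermartingale started at 1 ever exceeds $x$ with probability at most $1/x$. Apply it with $x=3n/\delta$ to the $2n$ running products of the variables in the first paragraph, and with $x=3/\delta$ to $W_re^{-C_1\eps\eta Dr}/n$. Since $w_i\le W_r$ after batch $r$, with probability at least $1-\delta$ we have, for all $r$ and $i$,
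\[
\sum_{b\le r}\ell_b(i)-\frac L\eta\le\sum_{b\le r}S_b(i)\le\sum_{b\le r}u_b(i)+\frac L\eta,
\qquad
\sum_{b\le r}\big(u_b(i)-\ell_b(i)\big)\le\frac{18L}\eta+18C_1\eps Dr.
\]
These inequalities imply the claim.
\end{proof}

\section{Batch estimators using importance weighting}\label{sec:batch}

\subsection{Sampling one round}

Given $h$ with $1/h$ an integer, let $z_j$ denote $z$ rounded down to a multiple of $h2^{-j}$. We ignore the finitely many $z$ that lie on the grids in use.

\begin{lemma}\label{lem:sample}
Let $k\le1/\eps$ and $J\ge0$. There are a mesh $h\le\eps$ and a random choice of at most $k$ query points, whose seed distribution is invariant under the reflection $z\mapsto1-z$, with the following property. For every $f\in\mathcal M$, $z\in(0,1)$ and $0\le j\le J$, the seed and answers determine a number $B(z)$ that depends only on $f$ and $z$, and a random variable $X_j(z)\ge0$, such that
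\[
B(z)+\E X_j(z)=f(z_j),\qquad \E X_j(z)^2\le4^j\omega(z).
\]
The function $\omega$ depends only on $f$ and satisfies
\begin{equation}\label{eq:omega}
\int_0^1\omega=O(V),\qquad \sup\omega=O\left(\frac{\sqrt{V/k}}{\eps}\right).
\end{equation}
\end{lemma}

\begin{proof}
In both cases below, no level is drawn with whatever probability is left over.

Suppose $k=1$. Let $h=1/\lceil1/\eps\rceil$. Draw level $j\in\{0,\dots,J\}$ with probability $2^{-j-1}$, and query a uniformly random multiple of $h2^{-j}$ in $(0,1)$. Set $B=0$. If $z_j=0$, set $X_j(z)=0$. Otherwise the pair $(j,z_j)$ is drawn with some probability $p\ge h4^{-j}/2$. Let $X_j(z)$ be $f(z_j)/p$ on that event and 0 elsewhere. Then $\omega=4/\eps$ works.

Suppose $k\ge2$. Let $K=\lfloor(k+1)/3\rfloor$, so that $k/4\le K\le k/2$. Put $d=\lceil\log_2\frac1{K\eps}\rceil\ge1$ and $h=2^{-d}/K$. The \emph{cells of level $l$} are the $K2^l$ equal subintervals of $[0,1]$. Let $C_l(z)$ be the one containing $z$, and let $\Delta(C)$ be the increment of $f$ across a cell $C$.

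Query the $K-1$ interior endpoints of the cells of level 0. Draw a level $l$ with probability $p_l$, where $p_l=\frac1{2d}$ for $1\le l\le d$ and $p_{d+i}=2^{-i-1}$ for $1\le i\le J$. Inside each cell of level 0, pick a uniformly random cell of level $l$ and query its two ends. The values at 0 and 1 are known and need no query. This uses at most $3K-1\le k$ queries.

Let $B(z)$ be the value of $f$ at the left end of $C_0(z)$. The segment from that point to $z_j$ is a disjoint union of cells, at most one of each level $l\in\{1,\dots,d+j\}$, and the cell of level $l$ lies in $C_{l-1}(z)$. If the cell $C$ picked inside $C_0(z)$ is one of these and has level $l$, set $X_j(z)=2^l\Delta(C)/p_l$. Otherwise set $X_j(z)=0$. Then $\E X_j(z)=f(z_j)-B(z)$, and
\[
\E X_j(z)^2\le4d\sum_{l=0}^{d-1}2^l\Delta(C_l(z))^2+2^d\Delta(C_d(z))^2\sum_{i=1}^j2\cdot4^i\le4^j\omega(z),
\]
where $\omega(z)=4d\sum_{l=0}^d2^l\Delta(C_l(z))^2$. The increments at each level are non-negative and sum to 1. Hence $\int\omega\le4d(d+1)/K$ and $\sup\omega\le8d2^d\le16d/(K\eps)$. Since $d=O(\ln(2+\frac1{k\eps}))$, this gives \eqref{eq:omega}.
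\end{proof}

\subsection{Mixing over resolutions}

\begin{proposition}\label{prop:mix}
If $k\le1/\eps$, there is a batch estimator of rate
$\eta=\min\big\{\eps/V,\ \ln(2+kD\eps)/D\big\}$.
\end{proposition}

\begin{proof}
Put $\lambda=\eta D$, and let $J$ be the least integer with $2^J\ge e^{\lambda/8}$. Let $\pi_0,\dots,\pi_J$ be probabilities proportional to $8^{-j}$, so that $\frac78\,8^{-j}\le\pi_j\le8^{-j}$. Use Lemma~\ref{lem:sample} in each round, writing $B_t,X_{t,j},\omega_t$ for the objects associated with $f_t$. Define
\[
M_j(z)=\prod_{t=1}^De^{\eta B_t(z)}\big(1+\eta X_{t,j}(z)\big),
\qquad
\ell(z)=\frac1\eta\ln\sum_{j=0}^J\pi_jM_j(z).
\]
Let $E_j=M_je^{-\eta S}$ and $E=\sum_j\pi_jE_j=e^{\eta(\ell-S)}$. Given the past and $f_t$, the $t$-th factor of $M_j(z)$ has mean at most $e^{\eta f_t(z_j)}\le e^{\eta f_t(z)}$. Hence $\E E(z)\le1$, which is \eqref{eq:valid}. We prove \eqref{eq:tight} in three steps.

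\medskip\noindent\emph{Step 1: removing the sampling noise.}
Define the bias, variance and total cost
\[
\alpha_j(z)=\eta\big(S(z)-S(z_j)\big),\qquad Q(z)=\eta^2\sum_t\omega_t(z),\qquad A_j=\alpha_j+4^jQ.
\]
Let
\[
N_j(z)=\frac{e^{-A_j(z)}}{E_j(z)}
=\prod_{t=1}^D\frac{\exp\big(\eta(f_t(z_j)-B_t(z))-\eta^24^j\omega_t(z)\big)}{1+\eta X_{t,j}(z)}.
\]
For $x\ge0$ we have $\frac1{1+x}\le1-x+x^2$. Together with $1+y\le e^y$ and Lemma~\ref{lem:sample}, this shows that each factor has conditional mean at most 1. So $N=\sum_j\pi_jN_j$ satisfies $\E N(z)\le1$.

Let $Y=\sum_j\pi_je^{-A_j/2}=\sum_j\pi_j\sqrt{E_jN_j}$. The Cauchy--Schwarz inequality gives $Y^2\le E\cdot N$. By the weighted AM--GM inequality,
\[
E^{-1/9}\le N^{1/9}\big(Y^{-1/4}\big)^{8/9}\le\tfrac19N+\tfrac89Y^{-1/4}.
\]
It therefore suffices to show that, for every sequence $f_1,\dots,f_D$,
\begin{equation}\label{eq:pathwise}
\int_0^1Y^{-1/4}\le1+O(\eps\lambda).
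\end{equation}

\medskip\noindent\emph{Step 2: bounding the costs.}
The function $S$ is non-decreasing and rises by $D$ in total. Therefore
\begin{equation}\label{eq:bias}
\lambda\ge\alpha_0\ge\dots\ge\alpha_J\ge0,\qquad\int\alpha_j\le\eps\lambda2^{-j}.
\end{equation}
We claim also that
\begin{equation}\label{eq:var}
\int Q=O(\eps\lambda),\qquad 4^J\sup Q=O(1).
\end{equation}
By \eqref{eq:omega}, $\int Q=O(\eta\lambda V)$ and $\sup Q=O(\eta\lambda\sqrt{V/k}/\eps)$. The first claim follows from $\eta\le\eps/V$. For the second, put $y=kD\eps$. Then $\lambda\le\ln(2+y)$ and $4^J\le4(2+y)^{1/4}$.

If $y\le1$, then $\lambda$ and $J$ are bounded, and $\eta\le\eps/V$ gives $\sup Q=O(\lambda/\sqrt{kV})=O(1)$. If $y>1$, we use $\eta\le\sqrt{(\eps/V)(\lambda/D)}$ to get $\sup Q=O(\lambda^{3/2}/\sqrt y)$. The function $(2+y)^{1/4}\ln^{3/2}(2+y)/\sqrt y$ is bounded for $y>1$, so \eqref{eq:var} holds in both cases.

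\medskip\noindent\emph{Step 3: choosing a resolution at each point.}
On the set where $\alpha_0\le1$, Jensen's inequality and $\sum_j\pi_j4^j\le2$ give
\[
Y^{-1/4}\le e^{(\alpha_0+2Q)/8}\le1+O(\alpha_0+Q).
\]
By \eqref{eq:bias} and \eqref{eq:var}, this set contributes at most $1+O(\eps\lambda)$ to the integral in \eqref{eq:pathwise}.

For $1\le j\le J$, the set where $\alpha_j\le1<\alpha_{j-1}$ has measure at most $2\eps\lambda2^{-j}$, by Markov's inequality. On it $A_j=O(1)$, so $Y^{-1/4}=O(\pi_j^{-1/4})=O(2^{3j/4})$. These sets contribute $O(\eps\lambda\sum_j2^{-j/4})=O(\eps\lambda)$ in total.

The remaining set, where $\alpha_J>1$, has measure at most $\eps\lambda2^{-J}$. On it $Y^{-1/4}\le\pi_0^{-1/4}e^{(\lambda+Q)/8}=O(2^J)$, so it also contributes $O(\eps\lambda)$. This proves \eqref{eq:pathwise}.

\medskip
To construct $u$, let $f_t^\dagger(z)=1-f_t(1-z)$. By reflection invariance, the answers already collected constitute a run of the same procedure on $f_1^\dagger,\dots,f_D^\dagger$. Let $\ell^\dagger$ be its output and $S^\dagger=\sum_tf_t^\dagger$, and set $u(z)=D-\ell^\dagger(1-z)$. Then $(S-u)(z)=(\ell^\dagger-S^\dagger)(1-z)$, so $u$ satisfies both required inequalities.
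\end{proof}

\begin{lemma}\label{lem:largek}
If $k>1/\eps$, there is a batch estimator of rate $\Omega(\ln(2+kD\eps)/D)$.
\end{lemma}

\begin{proof}
If $D\ge k\eps$, apply Proposition~\ref{prop:mix} with the smaller budget $\lfloor1/\eps\rfloor\ge2$, for which $V\le4\eps$. The rate is at least $\min\{\frac14,\ln(2+D/2)/D\}=\Omega(\ln(2+D^2)/D)$. This suffices because $kD\eps\le D^2$.

If $D<k\eps$, query the multiples of $\frac1{k+1}$ in $(0,1)$ in every round. Let $\ell(z)$ and $u(z)$ be the values of $S$ at the grid points on either side of $z$. Then $\ell\le S\le u$, so \eqref{eq:valid} holds. Take $\lambda=\eta D=\ln(2+kD\eps)$. Then $e^\lambda\le3(k\eps)^2$, and hence $e^{\lambda/9}\le2k\eps$. The increments of $\eta S$ over the $k+1$ cells sum to $\lambda$. By convexity, the integral in \eqref{eq:tight} is at most $1+(e^{\lambda/9}-1)/(k+1)\le1+\eps\lambda$. The same bounds hold for $u$.
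\end{proof}

\subsection{Sample complexity}

\begin{theorem}\label{thm:upper}
For all $n,k,D,\eps$ there is an algorithm with query budget $k$ and delay $D$ that has the following guarantee for every $\delta\in(0,\frac12)$. For some $T=O(\Gamma\ln(n/\delta)+D/\eps)$, against every adversary, with probability at least $1-\delta$ we have $\|G_\tau-F_\tau\|_\infty\le\eps$ simultaneously for all $\tau\ge T$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:mix} and Lemma~\ref{lem:largek} provide a batch estimator with $1/(\eta\eps)=O(\Gamma)$. Run one copy of Algorithm~\ref{alg:mw} on the odd batches and another on the even batches. The answers from batch $b$ are first needed in batch $b+2$, so the combined algorithm has delay $D$. The proof of Lemma~\ref{lem:mw} conditions on the entire history before each batch, so it applies to both copies.

Let $G_\tau(i)$ be the sum of $(\ell_b(i)+u_b(i))/(2\tau)$ over all completed batches, clipped to $[0,1]$. Fewer than $D$ rounds are omitted. Apply Lemma~\ref{lem:mw} to each copy with failure probability $\delta/2$. With probability at least $1-\delta$, for all $\tau$,
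\[
\|G_\tau-F_\tau\|_\infty\le\frac{20\ln(6n/\delta)}{\eta\tau}+9C_1\eps+\frac D\tau .
\]
This is $O(\eps)$ once $\tau\ge\Gamma\ln(n/\delta)+D/\eps$. Dividing $\eps$ by a suitable constant changes $\Gamma$ by at most a constant factor and completes the proof.
\end{proof}

\section{Lower Bound}

\begin{theorem}\label{thm:lower}
If $n\ge2^{14}(kD+1/\eps)$, then $T^*=\Omega(\Gamma\Lambda)$, where $\Lambda=\ln\frac{n}{kD+1/\eps}$.
\end{theorem}

We use two constructions, whose full proofs appear in the appendices. Each exhibits a horizon $\tau$ at which every algorithm fails with probability greater than $\frac14$, even if it knows $\tau$. This implies $T^*>\tau$.

\begin{proposition}\label{prop:delay}
If $n\ge2^{14}(kD+1/\eps)$, then
$T^*=\Omega\left(\dfrac{D\Lambda}{\eps\ln(1+16kD\eps)}\right)$, even against oblivious adversaries.
\end{proposition}

The adversary hides one point in each of $\Theta(1/\eps)$ blocks, and fills each batch with copies of the point from a random block. The algorithm commits to its $kD$ queries before learning which block is active, so on average only $O(kD\eps)$ of them are useful. See Appendix~\ref{app:delay}.

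\begin{proposition}\label{prop:tree}
There is an absolute constant $c_0>0$ such that, if $k\eps\le c_0$ and $n\ge64/\eps$, then
$T^*=\Omega\left(\dfrac{\ln(n/k)\ln^2(1/(k\eps))}{k\eps^2}\right)$, even for $D=1$.
\end{proposition}

Here the domain is divided into $k$ strata. In each phase, every stratum carries a tree of random signs of depth $d\approx\log_2\frac1{k\eps}$. The construction has three properties.
\begin{enumerate}
\item An observed interval is informative mainly about nodes of comparable length, so the algorithm must divide its effort among the $d$ levels (Lemma~\ref{lem:labels}).
\item After a small constant times $d^3/(k\eps^2)$ rounds, the signs along a random path are still nearly unbiased on average. They are also independent under the posterior (Lemma~\ref{lem:posterior}).
\item The adversary can then select a path along which the perturbations have the secret sign $s$, without revealing anything about $s$ (Lemma~\ref{lem:steer}).
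\end{enumerate}
Each phase shrinks the available part of a stratum by a factor $2^{O(d)}$, so there is room for $\Omega(\ln(n/k)/d)$ phases. See Appendix~\ref{app:tree}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $\ln(1+16y)\le5\ln(2+y)$, Proposition~\ref{prop:delay} accounts for the second term of $\Gamma$. Since $\ln(1+16y)\le16y$, it also gives $T^*=\Omega(\Lambda/(k\eps^2))$. This accounts for the first term when $k\eps>c_0$, because then $V=O(1/k)$.

Suppose $k\eps\le c_0$. For $k\ge2$ the first term follows from Proposition~\ref{prop:tree}. For $k=1$ it follows from Theorem~6.1 of \citet{ogkg}, which states that one query per sample requires $\Omega(\min\{n,1/\eps\}\log(n)/\eps^2)$ samples even without delay.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis gives $n\ge2+kD\eps$, so $D/\eps\le\Gamma\ln n$. Theorem~\ref{thm:upper} with $\delta=\frac14$ yields the upper bound.

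The hypothesis also gives $n/(kD+1/\eps)\ge n^{\gamma/(1+\gamma)}$. If the right side is at least $2^{14}$, Theorem~\ref{thm:lower} yields the lower bound. Otherwise $n,k,D$ and $1/\eps$ are all bounded in terms of $\gamma$, and $T^*\ge1$ suffices.
\end{proof}

\section{Discussion and Open Problems}

The adversary of Proposition~\ref{prop:tree} is adaptive. Against oblivious adversaries and for $k\ge2$, Proposition~\ref{prop:delay} matches our algorithm except for the factor $\ln^2(2+\frac1{k\eps})$ in $V$. We do not know how much of that factor is needed in the oblivious case.

Our bounds also need not match when $n$ is close to or below $kD+1/\eps$. In particular, we do not determine the complexity of fully non-adaptive algorithms. Once a batch can cover every threshold, the dependence on $D$ must eventually level off, since $O(n\log(n)/\eps^2)$ non-adaptive samples suffice \citep{meister}. It would be interesting to describe this transition, and to find the optimal dependence on $\delta$.

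\appendix

\section{Proof of Proposition~\ref{prop:delay}}\label{app:delay}

Let $m=\max\{1,\lfloor\frac1{8\eps}\rfloor\}$, so that $\frac1{16\eps}\le m\le\frac1\eps$. Put $N=\lfloor n/m\rfloor$ and $g=1+kD/m$. Take $m$ disjoint blocks of $N$ consecutive elements of $[n]$, and choose $\theta_a$ uniformly from block $a$, independently for each $a$. Choose $A_1,\dots,A_r$ independently and uniformly from $[m]$. Every sample in batch $b$ equals $\theta_{A_b}$.

Suppose an algorithm is $\eps$-accurate at time $rD$ with probability at least $\frac34$. Fixing its randomness, we may assume it is deterministic. Let $\mathcal H_b$ consist of $A_1,\dots,A_b$ and the answers in the first $b$ batches. Given $\mathcal H_b$, the $\theta_a$ are independent, and each is uniform on the interval of values consistent with the answers. Let $W_{b,a}$ be the size of that interval.

Let $Q_{b,a}$ be the number of queries in batch $b$ that fall in block $a$. Because of the delay it is determined by $\mathcal H_{b-1}$, and $\sum_aQ_{b,a}\le kD$. If $A_b\ne a$, then $W_{b,a}=W_{b-1,a}$. If $A_b=a$, the interval is cut into at most $1+Q_{b,a}$ pieces, and the piece containing $\theta_a$ is revealed. Hence
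\begin{align}
\E\Big[\ln\frac{W_{b-1,a}}{W_{b,a}}\ \Big|\ \mathcal H_{b-1},A_b=a\Big]&\le\ln(1+Q_{b,a}),\label{eq:ent}\\
\E\Big[\frac1{W_{b,a}}\ \Big|\ \mathcal H_{b-1},A_b=a\Big]&\le\min\Big\{1,\frac{1+Q_{b,a}}{W_{b-1,a}}\Big\}.\label{eq:guess}
\end{align}
Write $W=W_{r-1,A_r}$ and $Q=Q_{r,A_r}$. The index $A_r$ is uniform and independent of $\mathcal H_{r-1}$. Thus $\E(1+Q)\le g$, and by \eqref{eq:ent} and concavity,
\begin{equation}\label{eq:progress}
\E\ln\frac NW\le\frac1m\sum_{b<r}\E\,\frac1m\sum_a\ln(1+Q_{b,a})\le\frac{r-1}m\ln g.
\end{equation}

Let $\phi_a$ be the fraction of the $r$ batches with $A_b=a$. By exchangeability,
\[
\Pr(\phi_{A_r}\le2\eps)=\E\sum_a\phi_a\one(\phi_a\le2\eps).
\]
This is 0 if $m=1$, and at most $2\eps m\le\frac14$ otherwise. On block $a$, the empirical CDF has a single jump, of height $\phi_a$, at $\theta_a$. Its values on both sides of the jump are determined by $\mathcal H_r$. An $\eps$-accurate estimate therefore identifies $\theta_a$ whenever $\phi_a>2\eps$. It follows that $\theta_{A_r}$ can be guessed from $\mathcal H_r$ with probability at least $\frac12$. By \eqref{eq:guess},
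\[
\frac12\le\E\min\Big\{1,\frac{1+Q}W\Big\}\le\Pr(1+Q>8g)+\Pr(W<64g)+\frac18 .
\]
Markov's inequality bounds the first probability by $\frac18$, so $\Pr(W<64g)\ge\frac14$. Since $W\le N$ always, \eqref{eq:progress} gives
\[
\frac{r-1}m\ln g\ge\frac14\ln\frac N{64g}\ge\frac14\ln\frac n{128(kD+1/\eps)}\ge\frac\Lambda8 .
\]
This is false for $r=\lceil m\Lambda/(8\ln g)\rceil$. For that $r$ we conclude that $T^*>rD$. The proposition follows from $m\ge\frac1{16\eps}$ and $g\le1+16kD\eps$. \qed

\section{Proof of Proposition~\ref{prop:tree}}\label{app:tree}

Set
\[
d=\Big\lfloor\log_2\frac1{k\eps}\Big\rfloor,\quad M=64,\quad R=M2^d,\quad\sigma=\frac{4k\eps}d,\quad
m=\Big\lfloor\frac{2^{-36}d^3}{k\eps^2}\Big\rfloor,\quad P=\Big\lfloor\log_R\frac nk\Big\rfloor .
\]
We have $P\ge1$ because $kR\le64/\eps\le n$. Also $\sigma R\le4M/d$. Taking $c_0$ small makes $d$ as large as we like, so we may assume
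\begin{equation}\label{eq:params}
14M\sigma R\le\tfrac12,\qquad4k\eps\le1,\qquad km\ge144/\eps^2 .
\end{equation}
The adversary plays $P$ phases of $m$ rounds each. Since $\ln R=O(d)$, the horizon is
\[
\tau=Pm=\Omega\big(d^2\ln(n/k)/(k\eps^2)\big).
\]
We show that every deterministic algorithm fails at time $\tau$ with probability at least $\frac13$. The adversary's strategy does not depend on the algorithm, so the same then holds for randomized algorithms.

\subsection{Family of distributions}

Define $\psi(z)=\min\{1,Mz,M(\frac12-z)\}$ on $[0,\frac12]$, $\psi(z)=-\psi(z-\frac12)$ on $[\frac12,1]$, and $\psi=0$ elsewhere. A \emph{node} is an interval $\nu=(i2^{-j},(i+1)2^{-j}]\subseteq(0,1]$, where $i$ and $j$ are integers and $0\le j<d$. We call $j$ its level and put $\psi_\nu(z)=\psi(2^jz-i)$. Note that $\sum_\nu|\nu|=d$. For a vector $\theta$ of signs indexed by the nodes, let
\[
H_\theta(z)=z+\sigma\sum_\nu\theta_\nu\psi_\nu(z).
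\]
Its slope is at least $1-\sigma R>0$, so it is a CDF on $[0,1]$.

At each level, $\sum_\nu|\psi_\nu|$ vanishes at 0 and 1, has integral $1-2/M$, and is linear between consecutive multiples of $1/R$. Hence, if $Z$ is uniform on $\{1/R,2/R,\dots,1\}$,
\begin{equation}\label{eq:plateau}
\E\sum_\nu|\psi_\nu(Z)|=d\,(1-2/M)=d-d/32 .
\end{equation}

For an interval $I=(x,y]\subseteq(0,1]$, write $\psi_\nu(I)=\psi_\nu(y)-\psi_\nu(x)$, and define $H_\theta(I)$ in the same way. Let $\mathcal N(I)$ be the set of nodes with $\psi_\nu(I)\ne0$. The next lemma divides the length of $I$ among these nodes.

\begin{lemma}\label{lem:labels}
If $|I|\ge1/R$, there are numbers $\rho_\nu(I)>0$, for $\nu\in\mathcal N(I)$, such that
\[
\sum_{\nu\in\mathcal N(I)}\rho_\nu(I)\le|I|,\qquad
\sigma|\psi_\nu(I)|\le\frac{\rho_\nu(I)}2,\qquad
\sum_{\nu\in\mathcal N(I)}\frac{|\nu|\,\psi_\nu(I)^2}{\rho_\nu(I)}\le196M^2 .
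\]
\end{lemma}

\begin{proof}
Let $r_\nu=\min\{|\nu|/|I|,\ |I|/|\nu|\}^{1/2}$ and $\rho_\nu(I)=|I|r_\nu/14$. A node of $\mathcal N(I)$ has an endpoint of $I$ in its interior, so there are at most two such nodes per level. Therefore $\sum_{\nu\in\mathcal N(I)}r_\nu\le4/(1-2^{-1/2})\le14$, which is the first claim.

The function $\psi_\nu$ is bounded by 1 and is $(M/|\nu|)$-Lipschitz, so
\[
|\psi_\nu(I)|\le M\min\{1,|I|/|\nu|\}=Mr_\nu\sqrt{|I|/|\nu|}.
\]
This gives $|\psi_\nu(I)|/\rho_\nu(I)\le14M/\sqrt{|I||\nu|}\le14MR$, and the second claim follows from \eqref{eq:params}. It also gives $|\nu|\psi_\nu(I)^2/\rho_\nu(I)\le14M^2r_\nu$, and summing proves the third.
\end{proof}

\subsection{One phase}

Fix $k$ disjoint blocks of $R^P$ consecutive elements of $[n]$, called \emph{strata} and numbered from left to right. Each stratum has a current \emph{window}, initially the whole stratum. Before the first phase the adversary draws a uniform sign $s\in\{\pm1\}$.

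At the start of a phase, each window is divided into $R$ equal consecutive subwindows. The adversary draws fresh independent uniform signs $\theta_{a,\nu}$ for all strata $a$ and nodes $\nu$. In each round $t$ it independently draws a uniform $A_t\in[k]$ and then $X_t\sim H_{\theta_{A_t}}$. The sample $x_t$ is the first element of subwindow $\lceil RX_t\rceil$ in stratum $A_t$. Thus, for a threshold $q$ in subwindow $i$ of stratum $a$,
\begin{equation}\label{eq:embed}
\one(x_t\le q)=\one(A_t<a)+\one(A_t=a,\ X_t\le i/R).
\end{equation}
For a threshold outside all windows, the answer is determined by $A_t$.

Associate the cut point $i/R$ with each query in subwindow $i$ of stratum $a$. For each $a$, the queries of round $t$ then partition $(0,1]$ into intervals of length at least $1/R$. Over all strata there are at most $2k$ pairs $(a,I)$. Let $I_t$ be the interval containing $X_t$ in the partition for $A_t$. The pair $(A_t,I_t)$ determines all answers in round $t$.

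To make the posterior a product distribution, the adversary attaches a random \emph{label} $\nu_t$ to the round after seeing the queries. Given $(A_t,I_t)=(a,I)$, the label is $\nu\in\mathcal N(I)$ with probability
\[
\frac{\rho_\nu(I)+\sigma\theta_{a,\nu}\psi_\nu(I)}{H_{\theta_a}(I)},
\]
and it is $\bot$ otherwise. By Lemma~\ref{lem:labels} this is a probability distribution. Given the signs and the past, the \emph{observation} $O_t=(A_t,I_t,\nu_t)$ satisfies
\begin{equation}\label{eq:obs}
\begin{aligned}
\Pr\big(O_t=(a,I,\nu)\big)&=\tfrac1k\big(\rho_\nu(I)+\sigma\theta_{a,\nu}\psi_\nu(I)\big),\\
\Pr\big(O_t=(a,I,\bot)\big)&=\tfrac1k\Big(|I|-\sum\nolimits_{\nu\in\mathcal N(I)}\rho_\nu(I)\Big).
\end{aligned}
\end{equation}
The \emph{view} consists of all observations and windows so far. It determines the algorithm's queries and outputs.

\begin{lemma}\label{lem:posterior}
Given $s$ and the view after the last observation of a phase, the signs $\theta_{a,\nu}$ of that phase are independent. Their means $\mu_{a,\nu}$ are functions of the phase's observations, and
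\[
\E\,\frac1k\sum_{a,\nu}|\nu|\,|\mu_{a,\nu}|\le\frac d{32}.
\]
\end{lemma}

\begin{proof}
Each likelihood in \eqref{eq:obs} involves at most one sign and does not involve $s$. So the posterior remains a product distribution. Each posterior mean is a martingale started at 0.

Consider a round in which $\theta_{a,\nu}$ has current mean $\mu$. Put $g=\sigma\psi_\nu(I)/\rho_\nu(I)$, so that $|g|\le\frac12$. The observation $(a,I,\nu)$ has probability $\rho_\nu(I)(1+\mu g)/k$. By Bayes' rule it changes $\mu$ by $g(1-\mu^2)/(1+\mu g)$, and it changes no other mean. Its contribution to the expected squared increment is thus at most
\[
\frac{2\rho_\nu(I)g^2}k=\frac{2\sigma^2\psi_\nu(I)^2}{k\rho_\nu(I)} .
\]
Multiply by $|\nu|$, and sum over the nodes, the at most $2k$ pairs $(a,I)$, and the $m$ rounds. By Lemma~\ref{lem:labels} and orthogonality of martingale increments,
\[
\E\sum_{a,\nu}|\nu|\,\mu_{a,\nu}^2\le784M^2\sigma^2m .
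\]
Since $\sum_\nu|\nu|=d$, the Cauchy--Schwarz inequality bounds the quantity in the lemma by
$28M\sigma\sqrt{dm/k}\le112M\cdot2^{-18}d\le d/32$.
\end{proof}

\subsection{Choosing the next window}

At the end of the phase the adversary converts each $\theta_{a,\nu}$ into a sign $\xi_{a,\nu}$, using independent randomness. If $\theta_{a,\nu}\mu_{a,\nu}>0$, it flips the sign with probability $|\mu_{a,\nu}|/(1+|\mu_{a,\nu}|)$. Otherwise it keeps the sign. Given $s$ and the view, the pairs $(\theta_{a,\nu},\xi_{a,\nu})$ are independent, each $\xi_{a,\nu}$ is exactly uniform, and $\xi_{a,\nu}\ne\theta_{a,\nu}$ with probability $|\mu_{a,\nu}|/2$.

For each stratum $a$, start at the node $(0,1]$. From a node $\nu$, move to its left half if $s\xi_{a,\nu}=1$ and to its right half otherwise. After $d$ steps this path reaches an interval of length $2^{-d}$. Let $Z_a$ be a uniformly random multiple of $1/R$ in that interval. The new window of stratum $a$ is subwindow number $RZ_a$. Write
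\[
\Psi_a=\sum_\nu\theta_{a,\nu}\psi_\nu(Z_a),\qquad\text{so that}\qquad H_{\theta_a}(Z_a)=Z_a+\sigma\Psi_a\quad\text{and}\quad|\Psi_a|\le d.
\]

\begin{lemma}\label{lem:steer}
The view after all $P$ phases is independent of $s$. In every phase,
\[
\E\,\frac1k\sum_a|\Psi_a-sd|\le\frac d{16}.
\]
\end{lemma}

\begin{proof}
The signs of a phase are fresh. So, by \eqref{eq:obs}, the law of its observations given the earlier view does not depend on $s$. Given $s$ and the view after these observations, the products $s\xi_{a,\nu}$ are independent uniform signs. Hence $Z_1,\dots,Z_k$ are independent and uniform on $\{1/R,\dots,1\}$ for either value of $s$. Induction on the phases proves the first claim.

The function $\psi_\nu$ is non-negative on the left half of $\nu$ and non-positive on the right half. Therefore $s\xi_{a,\nu}\psi_\nu(Z_a)=|\psi_\nu(Z_a)|$ for every node on the path, while $\psi_\nu(Z_a)=0$ for all other nodes. It follows that
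\[
|\Psi_a-sd|=d-s\Psi_a\le d-\sum_\nu|\psi_\nu(Z_a)|+2\,\#\{\nu\text{ on the path}:\xi_{a,\nu}\ne\theta_{a,\nu}\}.
\]
Condition on $s$ and the view before the new windows are chosen. Whether $\nu$ is on the path depends only on the signs $\xi$ at its proper ancestors. This event has probability $|\nu|$ and is independent of $(\theta_{a,\nu},\xi_{a,\nu})$. By \eqref{eq:plateau}, the right side has conditional mean $d/32+\sum_\nu|\nu||\mu_{a,\nu}|$. Lemma~\ref{lem:posterior} finishes the proof.
\end{proof}

\subsection{Completing the proof}

Pick a stratum $a$ uniformly at random, independently of everything else. After $P$ phases its window is a single point $q$, which lies in the subwindow selected in every phase. For phase $p$, let $H_p,Z_p,\Psi_p$ denote the values of $H_{\theta_a},Z_a,\Psi_a$. Let $N_p$ count the rounds of the phase with $A_t=a$, and let $Y_p$ count those among them with $X_t\le Z_p$. The quantity
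\[
\Phi=\frac1\tau\Big(\#\{t:A_t<a\}+\sum_pN_pZ_p\Big)
\]
is determined by $a$ and the view. By \eqref{eq:embed} and the identity $m\sigma d/k=4\eps m$,
\begin{equation}\label{eq:decomp}
F_\tau(q)-\Phi-4\eps s=\frac1\tau\sum_{p=1}^P\left[\big(Y_p-N_pH_p(Z_p)\big)+\Big(N_p-\frac mk\Big)\sigma\Psi_p+\frac{m\sigma}k(\Psi_p-sd)\right].
\end{equation}
We bound the expected absolute values of the three terms in brackets.

For the first term we use the Dvoretzky--Kiefer--Wolfowitz inequality in the form proved by \citet{massart}. It states that the empirical CDF of $N$ i.i.d.\ draws differs from the true CDF by more than $x$ in supremum norm with probability at most $2e^{-2Nx^2}$. The expected difference is therefore at most $2/\sqrt N$. Given $a$, the signs of the phase and its indices $A_t$, the $N_p$ relevant draws are i.i.d.\ from $H_p$. The bound is uniform in the evaluation point, so it applies although $Z_p$ depends on these draws. The first term thus has expected absolute value at most $2\E\sqrt{N_p}\le2\sqrt{m/k}$.

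For the second term, $|\sigma\Psi_p|\le4k\eps\le1$ and $N_p$ is binomial with mean $m/k$. This gives the bound $\sqrt{m/k}$. For the third term, Lemma~\ref{lem:steer} gives the bound $\eps m/4$. Combining these with \eqref{eq:params},
\[
\E\big|F_\tau(q)-\Phi-4\eps s\big|\le\frac3{\sqrt{km}}+\frac\eps4\le\frac\eps2 .
\]
By Markov's inequality, $s(F_\tau(q)-\Phi)>\eps$ with probability at least $\frac56$.

On the other hand, $G_\tau(q)-\Phi$ is a function of $a$ and the view, so it is independent of $s$ by Lemma~\ref{lem:steer}. Hence $s(G_\tau(q)-\Phi)\le0$ with probability at least $\frac12$. Both events occur with probability at least $\frac13$, and then $|G_\tau(q)-F_\tau(q)|>\eps$. Therefore $T^*>\tau$. \qed

\end{document}
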